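# The Limits of Minima Stability: A View from Feedback Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) with step size $\eta$ is commonly held to converge only to minima of sharpness at most $2/\eta$. For shallow univariate ReLU networks, this principle yields a smoothness bound on the learned function that does not depend on the initialization. We study both claims at non-differentiable minima, for the exact nonlinear iteration. First, we show that if GD keeps switching among $m$ activation patterns with nearly equal Hessians, then the threshold becomes $(m+1)/\eta$, and that this value is optimal for every $m$. We then show that such switching can remove the smoothness bias altogether. For every step size, every piecewise linear function, and a large sample from any of a broad class of input distributions, GD converges geometrically from an open set of initializations to interpolants arbitrarily close to that function. In particular, arbitrary labels can be memorized at any step size once the inputs are augmented by jitter. The cause is a single neuron whose input weights tend to zero, and which uses a few training points as a quantized feedback controller. Without such a neuron, we prove that a smoothness bound survives.

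## 1 Introduction

An over-parameterized network can fit its training data in many ways, and the training algorithm chooses among them. Following the whole trajectory is usually out of reach. An attractive alternative is to ask only where the trajectory can end. Near a smooth minimum whose top Hessian eigenvalue exceeds $2/\eta$, almost every trajectory of GD is expelled [2, 7].

Mulayoff, Michaeli and Soudry [1] turned this observation into a statement about functions. For a univariate ReLU network with one hidden layer, they proved that twice differentiable stable solutions satisfy

$$\int_{\mathbb R}|f''(x)|\,g(x)\,dx\le\frac1\eta-\frac12, \tag{1}$$

where the weight $g$ depends on the training inputs. This inequality now underlies a theory of generalization by large step sizes [4–6].

ReLU losses have kinks, however, and GD can converge to them. The authors of [1] modeled such minima as switching systems, and extended (1) approximately under a strong notion of linear stability. This leaves open the question that motivates the theory: does the convergence of GD, by itself, force the learned function to be smooth?

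We show that it does not, and we identify what replaces the $2/\eta$ rule. Suppose that GD converges while switching among $m$ activation patterns. Up to the spread of their Hessians,

$$\lambda_{\max}\le\frac{m+1}{\eta}, \tag{2}$$

and the constant cannot be improved (Theorems 1 and 2). Our main result (Theorem 3) is that an ordinary random sample supplies enough switching to stabilize any function at any step size. With ten neurons and uniform or Gaussian inputs, GD can violate (1) by an arbitrarily large amount.

## 2 Minima stability

Write $\tilde x=(x,1)$ and let $\sigma$ be the ReLU. We consider

$$f_\theta(x)=\sum_{i=1}^k a_i\,\sigma(w_i\cdot\tilde x)+b,\qquad \mathcal L(\theta)=\frac1{2n}\sum_{j=1}^n\big(f_\theta(x_j)-y_j\big)^2,$$

with $w_i\in\mathbb R^2$ and distinct inputs $x_j$. All $D=3k+1$ parameters are trained. Neuron $i$ is *vanishing* if $w_i=0$.

The *pattern* of $\theta$ is the array $S(\theta)=(\mathbf 1[w_i\cdot\tilde x_j>0])_{i,j}$. Freezing a pattern $S$ turns the loss into a polynomial $\mathcal L_S$, and GD is the iteration

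$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L_{S(\theta_t)}(\theta_t).$$

**Definition 1** (Attainable minimum). *A zero-loss point $\theta^*$ is attainable for step size $\eta$ if every neighborhood $U$ of $\theta^*$ contains a nonempty open set from which GD stays in $U$ and converges geometrically to a zero-loss point.*

Any initialization with an everywhere positive density therefore ends arbitrarily near an attainable minimum with positive probability.

### 2.1 A necessary condition

Call a pattern *recurrent* if the trajectory visits it infinitely often.

**Theorem 1** (Data-rate law). *Fix the data and the width. For all but finitely many $\eta$ and almost every initialization, the following holds. Suppose that GD converges to a zero-loss point $\theta^*$ with $m$ recurrent patterns. Let $H\succeq0$ satisfy $\|\nabla^2\mathcal L_S(\theta^*)-H\|\le\delta$ for every recurrent $S$. Then*

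$$\prod_{i=1}^D\max\big\{1,\ \eta\lambda_i(H)-1-4D\eta\delta\big\}\le m. \tag{3}$$

*In particular, $\lambda_{\max}(H)\le(m+1)/\eta+4D\delta$.*

If the pattern is eventually constant, we can take $m=1$ and $\delta=0$, and we recover the usual threshold. The proof (Appendix I) uses only that there are finitely many polynomial losses $\mathcal L_S$. It therefore applies at any depth and in any input dimension.

### 2.2 Optimality

Each additional pattern really does raise the threshold by $1/\eta$ (see Appendix III).

**Theorem 2** (The threshold is exact). *For every integer $m\ge2$ and every $\varepsilon>0$ there is a dataset on which a two-neuron network behaves as follows. For all $\eta$ near $1/2$, GD converges to zero loss from a nonempty open set, with at most $m$ recurrent patterns. Their Hessians at the limit are within $\varepsilon$ of each other, and each satisfies $\lambda_{\max}\ge(m+1-\varepsilon)/\eta$.*

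## 3 The implicit bias at non-differentiable minima

We now pass to function space. The weight in (1) is $g=\min\{g^+,g^-\}$ on the range of the inputs and is zero outside it. Here

$$g^+(x)=\mathbb P^2(X>x)\,\mathbb E[X-x\mid X>x]\sqrt{1+\mathbb E[X\mid X>x]^2},$$

$g^-$ is the analogous expression for $X<x$, and $X$ is a uniformly chosen training input.

**Assumption 1.** *The distribution $P$ has no atoms and has a finite second moment. It has a continuous positive density on some interval $(x_0,\bar x)$, where $\bar x\le\infty$ is the right end of its support.*

This covers the uniform, Gaussian and Laplace distributions considered in [1]. It also allows gaps in the support.

**Theorem 3** (Every function is attainable). *Let $P$ satisfy Assumption 1 and let $\eta>0$. Let $\theta^\circ$ be any network with $k^\circ\ge1$ neurons, none vanishing, and put $f=f_{\theta^\circ}$. Draw $x_1,x_2,\dots$ independently from $P$ and set $y_j=f(x_j)$.*

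*Almost surely, for all large $n$, one can append at most $2k^\circ+7$ neurons to $\theta^\circ$ so that the resulting network $\theta^*$ still implements $f$ and is attainable for step size $\eta$. Exactly one neuron of $\theta^*$ is vanishing, and $\|\theta^*\|$ is bounded independently of $n$.*

Every continuous piecewise linear function with finitely many knots has such an implementation. The theorem imposes no relation between $f$ and $\eta$, and the width depends neither on $\eta$ nor on the slopes of $f$.

There is no conflict with the formal theorems of [1], whose stability notions constrain all nearby initializations. What fails is their interpretation as a restriction on where GD can converge.

The vanishing neuron is essential, as the next result shows (see Appendix I).

**Theorem 4** (The bias that survives). *For all but finitely many $\eta$ and almost every initialization, the following holds. Suppose that GD converges to a zero-loss point $\theta^*$ with no vanishing neuron, and that $q\le k$ neurons have their knot on a training input. Then*

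$$\int|f_{\theta^*}''|\,g\le\frac{2^q+1}{2\eta}-\frac12+\frac{2Dq}{n}\Big(1+\big(1+\max_jx_j^2\big)\|\theta^*\|^2\Big). \tag{4}$$

For $q=0$ this is exactly (1). Under Assumption 1, the last term tends to zero almost surely when the width and the parameters stay bounded, which is the regime of Theorem 3.

## 4 Proof outlines

### 4.1 A vanishing neuron is a quantizer

For $\tau\in\mathbb R$, define the orthonormal vectors

$$e_\tau=\frac{(1,-\tau)}{\sqrt{1+\tau^2}},\qquad \nu_\tau=\frac{(\tau,1)}{\sqrt{1+\tau^2}}.$$

Then $\tilde x=\|\tilde x\|(\sin\phi\;e_\tau+\cos\phi\;\nu_\tau)$, where $\phi=\arctan x-\arctan\tau$.

We single out one neuron $(a,w)$, the *controller*. The remaining parameters $v$ form the *plant*. We study minima $\theta^*=(v^*,a,0)$ with $a>0$ at which no plant preactivation vanishes on a training input. We say that the plant has *features* $\psi:\mathbb R\to\mathbb R^d$ if, for $v$ near $v^*$,

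$$f_v(x_j)-y_j=u(v)\cdot\psi(x_j),\qquad u(v^*)=0,\qquad u'(v^*)u'(v^*)^\top=I, \tag{5}$$

where $u$ is a polynomial map and $u'$ is its Jacobian.

Write $w=\varrho e_\tau+s\nu_\tau$ and $z=(u,\varrho,s)$, and let $E$ be the unit vector of the coordinate $s$. If the controller is frozen to be active on $x>\tau$, then the Hessian in these coordinates is

$$H=\mathbb E[\varphi\varphi^\top],\qquad \varphi(x)=\big(\psi(x),\ a\,e_\tau\!\cdot\tilde x\,\mathbf 1_{x>\tau},\ a\,\nu_\tau\!\cdot\tilde x\,\mathbf 1_{x>\tau}\big). \tag{6}$$

Suppose that $H$ has an eigenvector $z_*$ with eigenvalue $\lambda$ such that

$$z_*=(u_*,1,0),\qquad 0<\lambda<1/\eta,\qquad u_*\cdot\psi(\tau)<0. \tag{7}$$

Along $z_*$, the controller shrinks while its knot stays at $\tau$. Deviations from $z_*$ move the knot across training points, and each crossing produces a kick proportional to the current amplitude. To state this precisely, set

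$$\mu=1-\eta\lambda,\quad \beta=-\eta a\sqrt{1+\tau^2}\;u_*\cdot\psi(\tau),\quad Y=z_*^\perp,\quad B=(I-\eta H)|_Y.$$

Note that $\beta>0$ and $E\in Y$. Given a threshold $\tau_n$, assign to each input $x$ with $1+\tau_nx>0$ the coordinate

$$s_n(x)=\frac{n(\tau_n-x)}{\beta(1+\tau_nx)},$$

and define the staircase

$$N_n(s)=\#\{j:0\le s_n(x_j)<s\}-\#\{j:s\le s_n(x_j)<0\}.$$

**Lemma 1** (Sufficient condition). *Fix $a>0$. Consider datasets of size $n\to\infty$, thresholds $\tau_n\to\tau$, and plants whose features converge uniformly near $\tau$ to a function $\psi$ continuous at $\tau$. Suppose that the empirical matrices (6) converge to $H$, and that they have eigenvectors $z_n=(u_n,1,0)\to z_*$, where (7) holds.*

*Suppose also that there are a bounded nonempty open set $W\subset Y$ and $\omega>0$ with the following property. For all large $n$, all $\xi\in W$ and all $s$ with $|s-E\cdot\xi|\le\omega$, the $\omega$-ball in $Y$ around*

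$$\mu^{-1}\big(B\xi+N_n(s)E\big) \tag{8}$$

*lies in $W$.*

*Then, for all large $n$, $\theta^*$ is attainable for step size $\eta$ and for all sufficiently close step sizes. The resulting trajectories use at most one pattern for each value $N_n(s)$ that occurs in (8).*

The proof is in Appendix II. Theorem 2 follows by taking a uniform staircase with $m$ levels.

### 4.2 Stabilizing an arbitrary network

For Theorem 3, the matrix $B$ has many large eigenvalues, while the feedback is scalar and monotone. This turns out to be enough (see Appendix IV).

**Lemma 2** (Monotone feedback). *Let $C_0$ be an invertible symmetric $d\times d$ matrix, and let $\mu_0>0$ not be one of its eigenvalues. Let*

$$B=\begin{pmatrix}C&b\\b^\top&-\alpha\end{pmatrix},$$

*where $C$ is symmetric, $\|b\|\le1$, and $b,Cb,\dots,C^{d-1}b$ span $\mathbb R^d$. Assume that $(C,\mu)$ is close enough to $(C_0,\mu_0)$ and that $\alpha$ is large enough, both in terms of $(C_0,\mu_0)$ only.*

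*Then there are an integer $T$ and a continuous, piecewise linear, strictly increasing function $N$ on $[0,T+1]$ with $N(0)=0$, for which*

$$G(\xi)=\mu^{-1}\big(B\xi+N(E\cdot\xi)E\big)$$

*satisfies $G(\overline{W_0})\subset W_0$ for some bounded nonempty open set $W_0$ with $\overline{W_0}\subset\{0<E\cdot\xi<T+1\}$.*

We next make the network meet these hypotheses. Pairs of neurons whose outputs cancel let us change the Hessian without changing $f$. Let $\bar e,\bar\nu$ be the limits of $e_x,\nu_x$ as $x\uparrow\bar x$.

**Lemma 3** (The plant). *By appending at most $k^\circ+3$ cancelling pairs to $\theta^\circ$, one obtains a bounded family of plants indexed by $p\in[-p_0,p_0]$, with the following properties.*

1. *Almost surely, (5) holds for every $n$, with features $\psi_p$ that are analytic in $p$ and do not depend on the sample. For some $c\in(x_0,\bar x)$ and matrices $\Psi_p$, we have $\psi_p(x)=\Psi_p\tilde x$ on $x>c$.*
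2. *The eigenvalues of $\Gamma_p=\mathbb E_P[\psi_p\psi_p^\top]$ are simple, positive, and different from $1/\eta$.*
3. *One analytic branch $u_p$ of unit eigenvectors has eigenvalue below $1/\eta$ and satisfies $\Psi_p^\top u_p\ne0$. The number $u_p\cdot\Psi_p\bar\nu$ has opposite signs at $p=\pm p_0$.*
4. *Every other eigenvector $u$ satisfies $u\cdot\Psi_p\bar\nu\ne0$.*

The proof is in Appendix V. We then place the controller near the right end of the support and give it a large output weight (see Appendix VI). Let $H(p)$ denote (6) under $P$.

**Lemma 4** (The controller). *There are $\tau\in(c,\bar x)$, $a>0$ and $\bar p$ such that $H(\bar p)$ satisfies (7), and the associated $B$ and $\mu$ satisfy the conclusion of Lemma 2. Moreover, if continuous families of symmetric matrices $H_n(p)$ converge uniformly to $H(p)$, then there are $p_n\to\bar p$ for which $H_n(p_n)$ has an eigenvector $(u_n,1,0)\to z_*$.*

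It remains to find the function $N$ in the data. A staircase that approximates $N$ is a fixed finite arrangement of inputs in a window of length $O(1/n)$. A large sample contains such an arrangement arbitrarily near $\tau$, and the parameter $p$ moves the controller's knot onto it. Appendix VII carries this out and completes the proof of Theorem 3.

## 5 Examples

**A steep ramp.** Let $P$ be uniform on $[-1,1]$ and let $f(x)=M\sigma(x)$ with $M>0$. By Theorem 3, at most ten neurons suffice for any $M$ and $\eta$. The empirical weight is continuous at $0$, and $g(0)\to\sqrt5/16$ almost surely. For limits close to $\theta^*$, the slope changes near $0$ add up to nearly $M$. Hence, for large $n$, GD converges from an open set to interpolants with

$$\int|f''|\,g\ge M/8.$$

Thus no bound in terms of the step size, the width and the input distribution can hold. This includes step sizes $\eta>2$, for which the right side of (1) is negative. In contrast, (4) bounds the integral by $1025/(2\eta)+o(1)$ for bounded ten-neuron limits with no vanishing neuron.

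**Memorizing noise.** Take any finite dataset with distinct inputs and arbitrary labels. Let $h>0$ be less than half the smallest gap between inputs. Form an augmented training set by repeatedly picking a random example and adding uniform noise from $[-h,h]$ to its input.

The resulting input distribution satisfies Assumption 1. Theorem 3 applies to every continuous piecewise linear $f$ that equals $y_j$ on each $[x_j-h,x_j+h]$, however wild it is between these intervals. With enough augmentation, each such $f$ is attainable at any prescribed step size. For comparison, twice differentiable stable interpolation of Gaussian noise on $n_0$ equispaced inputs requires $\eta=O(1/n_0^2)$ [5].

## 6 Related work

Linear stability as a selection rule for minima was studied by Wu et al. [2], and its empirical role was documented by Cohen et al. [3]. The function space bound and the switching system formulation are due to Mulayoff et al. [1]. Their treatment of kinks uses that each neuron toggles on at most one input, which fails for a vanishing neuron. The bound was extended to multivariate inputs [4] and noisy labels [5, 6], at points where the loss is twice differentiable.

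For the nonlinear iteration, avoidance of sharp smooth minima was studied in [7, 8]. The required non-singularity of the GD map was established for piecewise analytic networks in [9], and we use a polynomial version of that argument. Stable oscillations around sharp smooth minima were analyzed in [10, 11], but there the iterates do not converge at a fixed step size. Josz and Lai [12] gave sufficient conditions for instability of the subgradient method. To our knowledge, these works provide neither a threshold such as (2) nor convergence to arbitrarily rough functions.

Several of our ideas come from control theory. The counting behind Theorem 1 is that of the data-rate theorems [14–16]. The scalar map in Theorem 2 is a quantized feedback loop of the kind studied by Delchamps [13]. Quantizers that shrink with the state were used by Brockett and Liberzon [17]. The first step of Lemma 2 is a positive-gain version of nullification by memoryless output feedback [18, 19]. Definition 1 is in the spirit of Milnor's attractors [20]. What is new here is that plain GD on random data implements all of these devices by itself.

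## 7 Conclusion

At a ReLU kink, the sharpness that GD can tolerate depends on how many activation patterns it keeps using. When their Hessians nearly agree, the exact threshold is $(m+1)/\eta$. One vanishing neuron makes $m$ as large as needed, so that every function becomes attainable at every step size. An explanation of smoothness through the step size must therefore use more than convergence.

Our results concern full-batch GD. The open sets we construct may be very small and the required samples very large, so we make no claim about typical initializations. Whether every interpolant of a fixed, unaugmented dataset is attainable at large width remains open.

# Supplementary Material

Auxiliary symbols are local to each appendix.

## I Proofs of Theorems 1 and 4

**Local argument.** Fix $\theta^*$, a set of $m$ patterns, and $H,\delta$ as in Theorem 1 for which (3) fails. Choose $\delta'>\delta$ for which it still fails, and put $\epsilon=\eta\delta'$. Let $U$ be an open ball around $\theta^*$ on which $\|\nabla^2\mathcal L_S-H\|\le\delta'$ for these patterns. We show that the points whose trajectories stay in $U$ and use only these patterns form a null set.

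Let $A=I-\eta H$, with singular values $\sigma_i=|1-\eta\lambda_i(H)|$. By the pigeonhole principle, some interval $(\gamma,\gamma+4\epsilon)$ with $1\le\gamma\le1+4D\epsilon$ contains no $\sigma_i$. Let $V_+$ be spanned by the eigenvectors with $\sigma_i\ge\gamma+4\epsilon$. The other eigenvectors contribute factors of $1$ to (3), so

$$\Lambda:=\prod_{\sigma_i\ge\gamma+4\epsilon}(\sigma_i-2\epsilon)>m.$$

Decompose vectors as $\xi=\xi_++\xi_-\in V_+\oplus V_+^\perp$. If $\|\xi_-\|\le\|\xi_+\|$ and $\|\Delta\|\le\epsilon$, then $\xi'=(A+\Delta)\xi$ satisfies

$$\|\xi'_+\|\ge(\gamma+2\epsilon)\|\xi_+\|\ge\|\xi'_-\|. \tag{S1}$$

Tangent vectors evolve by such matrices. So do differences of two trajectories in $U$ that use the same patterns, as one sees by averaging the Hessian along the segment between them.

Fix an affine plane parallel to $V_+$ and a sequence of $t$ patterns. Consider the points of the plane that follow this sequence and remain in $U$. By (S1), the map $\theta_0\mapsto(\theta_t)_+$ is injective on this set.

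The tangent planes remain graphs over $V_+$ of slope at most one. Each step therefore acts on their $V_+$ coordinates by a matrix within $2\epsilon$ of $A|_{V_+}$. Such a matrix has determinant at least $\Lambda$ in absolute value. By change of variables, the set has measure $O(\Lambda^{-t})$ in the plane.

There are at most $m^t$ sequences, and $(m/\Lambda)^t\to0$. Fubini's theorem gives the claim.

**Global argument.** For all but finitely many $\eta$, we have $\det(I-\eta\nabla^2\mathcal L_S(0))\ne0$ for every $S$. The Jacobian determinant of each branch of GD is then a nonzero polynomial, so preimages of null sets are null.

For each of the finitely many sets of patterns, cover the points $\theta^*$ that admit a violation of (3) by countably many of the balls above. A violating trajectory eventually stays in one of these balls and uses only its recurrent patterns. Its initialization thus lies in a countable union of null sets. This proves Theorem 1.

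**Theorem 4.** A non-vanishing neuron has zero preactivation on at most one input. The recurrent patterns therefore agree with $S(\theta^*)$ outside $q$ entries, and $m\le2^q$.

Take $H=\nabla^2\mathcal L_{S(\theta^*)}(\theta^*)$. At zero loss, each relevant Hessian equals $\frac1n\sum_j\nabla_\theta f(x_j)\nabla_\theta f(x_j)^\top$, computed with its pattern frozen. At most $q$ summands differ from those of $H$, and $\|\nabla_\theta f(x)\|^2\le1+(1+x^2)\|\theta^*\|^2$. We may thus take

$$\delta=\frac qn\Big(1+\big(1+\max_jx_j^2\big)\|\theta^*\|^2\Big).$$

By [1, Lemma 4 and Appendix X], this $H$ satisfies $\lambda_{\max}(H)\ge1+2\int|f_{\theta^*}''|g$. Combining this with Theorem 1 gives (4). ∎

## II Proof of Lemma 1

Let $\mathbb E_n$ denote the empirical mean, and put $r=u\cdot\psi_n+a\sigma(w\cdot\tilde x)$, where $\psi_n$ are the plant features. For fixed $n$, (5) shows that a GD step near $\theta^*$ satisfies $\|\theta'-\theta\|\le C_n\|z\|$. It acts on $z$ by

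$$u\mapsto u-\eta\,\mathbb E_n[r\psi_n],\qquad w\mapsto w-\eta a\,\mathbb E_n[r\,\tilde x\,\mathbf 1_{w\cdot\tilde x>0}], \tag{S2}$$

up to an error of at most $C_n\|\theta-\theta^*\|\|z\|$. This error accounts for the nonlinearity of $u(v)$ and the drift of the controller's output weight. Changing the step size by $\Delta\eta$ adds at most $C_n|\Delta\eta|\|z\|$.

Let $\epsilon=\beta/n$, and consider

$$z=\gamma(z_n+\epsilon\xi),\qquad \gamma>0,\quad \xi\in W. \tag{S3}$$

These points form an open cone, since $Y$ is a complement of $z_n$ for large $n$. The preactivation of the controller is a positive multiple of

$$(1+\epsilon\xi_\varrho)(x-\tau_n)+\epsilon(E\cdot\xi)(1+\tau_nx).$$

This function is increasing in $x$. It vanishes where $s_n(x)=s$, with $s=E\cdot\xi/(1+\epsilon\xi_\varrho)$, and $|s-E\cdot\xi|\le\omega$ for large $n$. Relative to $\{x>\tau_n\}$, the signed number of additional active inputs is therefore $N_n(s)$. This number determines the pattern. It is bounded, because (8) lies in the bounded set $W$.

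At each of these inputs, uniformly over $W$,

$$w\cdot\tilde x=O(\gamma\epsilon),\qquad r=\gamma\big(u_*\cdot\psi(\tau)+o(1)\big),\qquad \tilde x=\sqrt{1+\tau^2}\,\nu_{\tau_n}+o(1).$$

Compare (S2) with the linear map $I-\eta H_n$, where $H_n$ is the empirical matrix (6). Each additional active input adds $\gamma\epsilon(E+o(1))$, and each deactivated input subtracts the same amount. Hence

$$z'=\gamma\Big[\mu_nz_n+\epsilon\big(B\xi+N_n(s)E+\mathrm{err}\big)\Big],\qquad \mu_n\to\mu.$$

The error can be made as small as we wish, by first taking $n$ large and then taking $\|\theta-\theta^*\|$ and $|\Delta\eta|$ small.

Decompose the error along $z_n$ and $Y$. This gives $z'=\gamma'(z_n+\epsilon\xi')$, where $0<\gamma'\le\frac{1+\mu}2\gamma$ and $\xi'\in Y$ is within $\omega$ of (8). In particular, $\xi'\in W$.

Now start close to $\theta^*$, in the cone (S3), with $\gamma$ small. By induction, the iterates stay in the cone and their steps are bounded by a geometric series. They therefore stay in any prescribed neighborhood of $\theta^*$ and converge to a point with $z=0$, which has zero loss. The set of such initializations is open. It is nonempty because $\theta\mapsto z$ is a submersion at $\theta^*$ and sends $\theta^*$ to $0$. ∎

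## III Proof of Theorem 2

Let $\eta=1/2$ and $\tau_n=\tau=0$, and let all labels be zero. Choose a positive $\alpha\in(m-\varepsilon/2,m)$. Then choose $\lambda\in(0,1/2)$ so that $\mu=1-\lambda/2$ satisfies $\alpha/\mu<m$. For a small rational $\zeta>0$, put

$$a^2=\frac{2(\alpha+1)}\zeta,\qquad \kappa=\zeta\Big(1-\zeta-\frac\lambda2\Big),\qquad d_1=\frac{\lambda}{1-\kappa\zeta-2\lambda/a^2}.$$

The plant has one neuron, with output weight $\sqrt{d_1}$ and input weights $(0,\sqrt{1-d_1})$. The output bias cancels its constant output. The features are $\psi=M^{1/2}\tilde x$, where $M=\operatorname{diag}(d_1,2)$.

We use data whose matrices $\mathbb E_n[\tilde x\tilde x^\top\mathbf 1_{x\le0}]$ and $\mathbb E_n[\tilde x\tilde x^\top\mathbf 1_{x>0}]$ are exactly

$$\Sigma_-=\begin{pmatrix}1&-\kappa\\-\kappa&1-\zeta\end{pmatrix},\qquad \Sigma_+=\begin{pmatrix}\zeta^3+2\lambda/a^2&\zeta^2\\\zeta^2&\zeta\end{pmatrix}.$$

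With $\pi_\pm=(\pm1,-\zeta)$, direct multiplication gives

$$M(\Sigma_-\pi_-+\Sigma_+\pi_+)=\lambda\pi_-,\qquad a^2\Sigma_+\pi_+=\lambda(\pi_+-\pi_-).$$

Thus $u=M^{-1/2}\pi_-$ and $w=(2/a,0)$ form an eigenvector of $H$, with $u\cdot\psi(0)=-\zeta<0$. After a positive rescaling, (7) holds.

As $\zeta\to0$, we have $H\to\operatorname{diag}(\lambda,2,2\lambda,2(\alpha+1))$. So $B$ has the block form of Lemma 2, with $b\to0$ and $\|C\|\to1-\lambda<\mu$.

Let $\vartheta=m/(m+1)$. Place $m-1$ inputs at the points where

$$s_n(x)=(j-\vartheta)/\alpha,\qquad j=1,\dots,m-1.$$

For large $n$ with $\zeta n$ an integer, the other inputs can be chosen distinct, bounded, and bounded away from $0$, so that the total moments are exactly $\Sigma_\pm$. Indeed, each $\Sigma_\pm$ is the moment matrix of a two-point measure on the corresponding open half-line. Approximate that measure by distinct points, and correct their first two moments by an affine map close to the identity.

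On the interval $I=(-\vartheta/\alpha,(m-\vartheta)/\alpha)$, the function $-\alpha s+N_n(s)$ takes values in $[\vartheta-1,\vartheta]$. Since $\alpha/\mu<m$, the interval $\mu^{-1}[\vartheta-1,\vartheta]$ is a compact subset of $I$. Moving the argument of $N_n$ by at most $\omega$ enlarges the range by at most $2\alpha\omega$ on each side. Hence, for small $\zeta$ and $\omega$, the product of the open unit ball of $Y\cap E^\perp$ with $I$ is a valid set $W$ in Lemma 1.

The resulting trajectories use at most $m$ patterns. These differ on at most $m-1$ bounded inputs, so their Hessians differ by $O(1/n)$. At $\theta^*$, the diagonal entry of each Hessian for the controller's bias is at least $a^2\zeta=2(\alpha+1)$. The theorem follows by taking $n$ large, the limit close to $\theta^*$, and $\eta$ close to $1/2$. ∎

## IV Proof of Lemma 2

Write vectors as $(v,s)\in\mathbb R^d\times\mathbb R$, and set $J(\kappa)=B+\kappa EE^\top$.

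**Step 1: some product of matrices $J(\kappa)$ with $\kappa>0$ is zero.** Let $M=2d+1$, and write

$$\det(zI-C)\,(z+\zeta)^d=\sum_{t=1}^Mc_tz^{M-t},\qquad c_{M+1}=0.$$

The leading and constant coefficients of $\det(zI-C_0)$ are nonzero. So for $C=C_0$, each of $c_1,\dots,c_M$ is a nonzero polynomial in $\zeta$. Fix $\zeta$ at which none of them vanishes. They then stay bounded, and bounded away from zero, for $C$ near $C_0$.

Take $(v_0,s_0)$ with $s_0\ne0$. By the spanning hypothesis, there are $\bar s_1,\dots,\bar s_M$ such that

$$C^{M+1}v_0+C^Mb\,s_0+\sum_{t=1}^MC^{M-t}b\,\bar s_t=0.$$

Set $s_t=\bar s_t+Rc_t$ for $1\le t\le M$, set $s_{M+1}=0$, and let $v_{t+1}=Cv_t+bs_t$. By the Cayley–Hamilton theorem, $v_{M+1}=0$ for every $R$. For large $|R|$, the numbers $s_0,\dots,s_M$ are nonzero, and $(v_{t+1},s_{t+1})=J(\kappa_t)(v_t,s_t)$ with

$$\kappa_t=\alpha+\frac{s_{t+1}-b\cdot v_t}{s_t}.$$

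Let $|R|\to\infty$, with $R$ having the sign of $s_0$. Since $c_1=1$, we get $\kappa_0\to+\infty$. For $1\le t\le M$,

$$\kappa_t-\alpha\to\frac1{c_t}\Big(c_{t+1}-\sum_{1\le i<t}c_i\,b^\top C^{t-1-i}b\Big),$$

and this limit is bounded in terms of $C_0$. If $\alpha$ exceeds that bound, all the gains are positive for large $|R|$.

If $s_0=0$ and $v_0\ne0$, first apply $J(1)$ until the last coordinate is nonzero. This takes at most $d$ steps, because $b^\top C^iv_0$ cannot vanish for all $i<d$.

Any vector can thus be sent to zero in at most $3d+2$ steps. Annihilate the images of the $d+1$ basis vectors one after another, and pad the product with factors $J(1)$. After relabeling the gains, we obtain

$$J(\kappa_T)\cdots J(\kappa_1)=0,\qquad \kappa_t>0,$$

where $T$ is odd and depends only on $d$.

**Step 2: a periodic orbit that realizes these gains.** Put $s_t=t$ for $1\le t\le T$, and extend periodically. Since $T$ is odd and $C$ has real spectrum, the $T$-th power of $C/\mu$ does not have the eigenvalue $1$. Hence

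$$\mu v_{t+1}=Cv_t+bs_t$$

has a $T$-periodic solution, bounded in terms of $(C_0,\mu_0)$. Define

$$N(t)=\alpha t+\mu s_{t+1}-b\cdot v_t=\alpha t+O(1),\qquad 1\le t\le T.$$

For large $\alpha$, these values are positive and strictly increasing. Extend them to a continuous, strictly increasing, piecewise linear function with $N(0)=0$ and with slope $\kappa_t$ near $t$. Then $\xi_t=(v_t,s_t)$ is a periodic orbit of $G$. Near $\xi_t$, the map $G$ is affine with linear part $J_t=J(\kappa_t)/\mu$.

**Step 3: the trapping set.** With indices taken modulo $T$, define the norms

$$\|\xi\|_t=\sum_{j\ge0}2^j\,\|J_{t+j-1}\cdots J_t\,\xi\|,$$

where the term $j=0$ is $\|\xi\|$. The terms with $j\ge2T$ vanish, and $\|J_t\xi\|_{t+1}\le\frac12\|\xi\|_t$. For small $r$, the set $W_0=\bigcup_t\{\xi:\|\xi-\xi_t\|_t<r\}$ has the required properties. ∎

## V Proof of Lemma 3

The *kernel* of a network is $\nabla_\theta f(x)\cdot\nabla_\theta f(x')$. We identify it with its integral operator on $L^2(P)$.

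**Cancelling pairs.** Given a site $c$ and weights $d_e>d_\nu>0$, take two neurons with the same input weights $\pm\sqrt{(d_e-d_\nu)/2}\;e_c$ and with output weights $\sqrt{d_\nu/2}$ and $-\sqrt{d_\nu/2}$. Their outputs cancel, and their kernel is

$$d_e\,\phi_e\otimes\phi_e+d_\nu\,\phi_\nu\otimes\phi_\nu.$$

Here $\phi_e$ and $\phi_\nu$ are $e_c\cdot\tilde x$ and $\nu_c\cdot\tilde x$, restricted to $x>c$ or to $x<c$ according to the sign. We call the pair right-facing or left-facing, respectively.

**Step 1: the sites.** Choose $c_1<\dots<c_{L-1}$, with $1\le L-1\le k^\circ$, so that the intervals they cut out have positive mass, and so that each neuron of $\theta^\circ$ is active on a union of these intervals, up to a null set. To do this, discard the redundant knots of $\theta^\circ$, and use a median of $P$ if none remains.

Next, choose $c\in(\max\{x_0,c_{L-1}\},\bar x)$ with $\arctan\bar x-\arctan c<\pi/4$, and choose $c_L$ slightly below $c$. Let $\Sigma_-$ and $\Sigma_+$ be the integrals of $\tilde x\tilde x^\top\,dP$ over $(c_L,c)$ and $(c,\infty)$. Put

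$$\Theta=\Sigma_-^{-1}+\Sigma_+^{-1},\qquad F_p=\Sigma_+(-\bar e+p\bar\nu).$$

We use coordinates in the basis $(e_c,\nu_c)$. On $(c,\bar x)$, the function $-\bar e\cdot\tilde x$ and both coordinates of $\tilde x$ are positive. Hence both coordinates of $F_0$ are positive.

As $c_L\uparrow c$, we have $0<(\Sigma_-)_{ee}\ll-(\Sigma_-)_{e\nu}\ll(\Sigma_-)_{\nu\nu}\to0$. Inverting this matrix gives $\Theta_{ee}\gg\Theta_{e\nu}\gg\Theta_{\nu\nu}\to\infty$. We may therefore fix $c_L$ so that $\Theta_{e\nu}\ne0$ and, for small $|p|$,

$$d_e(p):=\frac{(\Theta F_p)_e}{(F_p)_e}\;>\;d_\nu(p):=\frac{(\Theta F_p)_\nu}{(F_p)_\nu}\;>\;0. \tag{S4}$$

Let $V_0$ be the space of functions, not necessarily continuous, that are affine on each interval cut out by $c_1,\dots,c_L$. Define $V\supset V_0$ in the same way, with the additional site $c$. For $r\in V$ equal to $\pi\cdot\tilde x$ on $x>c$, put $\ell(r)=\pi\cdot\bar\nu$.

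**Step 2: the fast modes.** Place right-facing pairs at $c_1,\dots,c_L$, and a left-facing pair at $c_L$. Their $2L+2$ features $\phi_i$ form a basis of $V_0$. Let $Q$ be its Gram matrix. We claim that for almost all positive weights $d_i$, the operator $K=\sum_id_i\phi_i\otimes\phi_i$ on $V_0$ has no eigenfunction in $\ker\ell$.

Suppose that $\sum_iv_i\phi_i$ is such an eigenfunction, with eigenvalue $\lambda$, and let $I$ be the support of $v$. Then $d_i(Qv)_i=\lambda v_i$ for all $i$, so $v$ lies in

$$Z_I=\Big\{v\in\mathbb R^I:\ \sum_iv_i\ell(\phi_i)=0,\ \ (Qv)_i=0\text{ for }i\notin I\Big\}.$$

This is a proper subspace of $\mathbb R^I$. Otherwise, every feature in $I$ would lie in $\ker\ell$ and be orthogonal to every feature outside $I$. That would force $I$ to be empty, as follows.

- The two right-facing features at $c_L$ have $\ell\ne0$, so they are outside $I$.
- These two span the affine functions on $(c_L,\infty)$, where every right-facing feature is nonzero. So all right-facing features are outside $I$.
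- The span of the right-facing features contains the affine functions supported on $(c_1,c_L)$. So the left-facing features are outside $I$ as well.

For $i\in I$ we have $d_i=\lambda v_i/(Qv)_i$. This is a smooth function of $\lambda$ and the direction of $v$, which together have $\dim Z_I<|I|$ degrees of freedom. The exceptional weights thus form a null set, which proves the claim.

Fix good weights with $d_e>d_\nu$ in each pair. The kernel $K^\circ$ of $\theta^\circ$, including the output bias, is positive semidefinite and has range in $V_0$. Having no eigenfunction in $\ker\ell$ is an open condition. Hence, for large $R$, the operator $K_0=RK+K^\circ$ on $V_0$ has this property too, and all its eigenvalues exceed $1/\eta$. They are simple, because any two-dimensional eigenspace would meet $\ker\ell$.

**Step 3: the slow modes.** Let $K_p^c$ be the kernel of a right-facing pair at $c$ with the weights (S4), and put $M_p=\operatorname{diag}(d_e(p),d_\nu(p))$.

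The orthogonal complement of $V_0$ in $V$ consists of the functions $r_F$, $F\in\mathbb R^2$, given by

$$r_F(x)=(\Sigma_+^{-1}F)\cdot\tilde x\;\mathbf 1_{x>c}-(\Sigma_-^{-1}F)\cdot\tilde x\;\mathbf 1_{c_L<x<c}.$$

Modulo $V_0$, the function $r_F$ equals $(\Theta F)\cdot\tilde x\,\mathbf 1_{x>c}$. Also, $K_p^cr_F=(M_pF)\cdot\tilde x\,\mathbf 1_{x>c}$. The compression of $K_p^c$ to this complement therefore has the eigenvalue equation

$$M_pF=\lambda\Theta F.$$

By (S4), $F_p$ solves it with $\lambda=1$, and $\ell(r_{F_p})=p$. The other eigenvalue is positive, and it differs from $1$ because $\Theta$ is not diagonal. At $p=0$, its eigenfunction has $\ell\ne0$, since $F\mapsto\ell(r_F)$ vanishes only on multiples of $F_0$. Choose $p_0>0$ so that this property and (S4) hold for $|p|\le p_0$.

Our plant has the kernel $K_p=K_0+\epsilon K_p^c$ on $V$. As $\epsilon\to0$, perturbation theory for symmetric matrices gives the following, uniformly in $p$. All but two eigenpairs converge to those of $K_0|_{V_0}$. The remaining two eigenvalues, divided by $\epsilon$, and their eigenfunctions converge to those of the compression.

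Fix a small $\epsilon$. The eigenvalues are then simple, positive, and different from $1/\eta$. The eigenfunction near $r_{F_p}$ has eigenvalue below $1/\eta$ and is nonzero on $x>c$. Its values of $\ell$ at $p=\pm p_0$ have opposite signs. All the other eigenfunctions have $\ell\ne0$.

**Step 4: the features.** In a fixed basis $\phi$ of $V$, the kernel is $\phi(x)^\top C_p\phi(x')$, with $C_p\succ0$ analytic in $p$. Set $\psi_p=C_p^{1/2}\phi$. Eigenvectors $u$ of $\Gamma_p$ correspond to eigenfunctions $u\cdot\psi_p$ of $K_p$, and $\ell(u\cdot\psi_p)=u\cdot\Psi_p\bar\nu$. This gives properties 2–4.

Almost surely, no input lies on a knot or in one of the null sets of Step 1. For $v$ near $v^*$, the residual of the plant then agrees on the sample with the element of $V$ obtained by freezing the active sets. Write this element as $u(v)\cdot\psi_p$. Its kernel at $v^*$ is $\psi_p(x)\cdot\psi_p(x')$, which means that $u'(v^*)u'(v^*)^\top=I$. This gives property 1. We have used $L+2\le k^\circ+3$ pairs. ∎

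## VI Proof of Lemma 4

We let $\tau\uparrow\bar x$. All estimates are uniform in $p$, which we omit from the notation where possible. Put

$$\Sigma=\mathbb E_P[\tilde x\tilde x^\top\mathbf 1_{x>\tau}],\qquad \chi=\operatorname{tr}\Sigma,\qquad \vartheta=\arctan\bar x-\arctan\tau.$$

Then $\chi,\vartheta\to0$ and $\Sigma/\chi\to\bar\nu\bar\nu^\top$. In the basis $(e_\tau,\nu_\tau)$, the entry $\gamma=\Sigma_{e\nu}$ satisfies $0<\Sigma_{ee}\le\gamma\le\chi\vartheta$. Define $a$ by $a^2\chi=(\chi+\vartheta)^{-1/2}$. Then

$$a^2\chi\to\infty,\qquad a\chi\to0,\qquad a^2\gamma\to0.$$

Separating the coordinate $s$, we have

$$H=\begin{pmatrix}H'&h\\h^\top&a^2\Sigma_{\nu\nu}\end{pmatrix},\qquad H'=\begin{pmatrix}\Gamma&a\Psi\Sigma e_\tau\\(a\Psi\Sigma e_\tau)^\top&a^2\Sigma_{ee}\end{pmatrix},\qquad h=\begin{pmatrix}a\Psi\Sigma\nu_\tau\\a^2\gamma\end{pmatrix}.$$

Thus $h\to0$ and $H'\to\operatorname{diag}(\Gamma,0)$, whose eigenvalues are simple. The off-diagonal block of $H'$ is $O(a\gamma)$.

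**The couplings.** Let $(u,\varrho)$ be a unit eigenvector of $H'$. If it is close to an eigenvector of $\Gamma$, then $\varrho=O(a\gamma)$. Since $a^3\gamma^2=o(a\chi)$,

$$h\cdot(u,\varrho)=a\chi\big(u\cdot\Psi\bar\nu+o(1)\big).$$

For the one remaining eigenvector, $u=O(a\gamma)$ and $|\varrho|\to1$, so

$$h\cdot(u,\varrho)=a^2\gamma\big(\varrho+O(\chi)\big)\ne0.$$

Let $z_p$ be the eigenvector of $H'$ near $(u_p,0)$. By Lemma 3, for $\tau$ near $\bar x$, the vector $h$ is orthogonal to none of the other eigenvectors. The analytic function $p\mapsto h\cdot z_p$ has opposite signs at $\pm p_0$. It therefore has an isolated zero $\bar p$ at which it changes sign. There, $(z_{\bar p},0)$ is an eigenvector of $H$ with eigenvalue $\lambda\in(0,1/\eta)$.

**The sign in (7).** Write $z_{\bar p}=(u,\varrho)$ and $\pi=\Psi^\top u+a\varrho e_\tau$. We have $a\varrho=O(a^2\gamma)\to0$, while $\Psi^\top u$ stays away from zero. Hence $\pi\ne0$. The last two rows of the eigenvalue equation read

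$$a\Sigma\pi=\lambda\varrho\,e_\tau.$$

So $\varrho\ne0$, and we rescale the eigenvector to have $\varrho=1$. Then

$$\frac{u\cdot\psi(\tau)}{\sqrt{1+\tau^2}}=\pi\cdot\nu_\tau=\frac\lambda a\,(\Sigma^{-1})_{\nu e}=-\frac{\lambda\gamma}{a\det\Sigma}<0.$$

**The hypotheses of Lemma 2.** Use the other eigenvectors of $H'$, together with $E$, as an orthonormal basis of $Y$. Then $B$ has the required block form. The matrix $C$ is diagonal with distinct entries and $b$ has no zero entry, so the spanning condition holds. Moreover, $b\to0$ and $\alpha=\eta a^2\Sigma_{\nu\nu}-1\to\infty$.

Pass to a sequence $\tau\uparrow\bar x$ along which $\bar p$ converges. Then $(C,\mu)\to(C_0,\mu_0)$ with $\mu_0\in(0,1)$. The eigenvalues of $C_0$ are $1$ and the numbers $1-\eta\lambda_j$, where $\lambda_j$ runs over the other eigenvalues of the limiting $\Gamma$. By Lemma 3, they are nonzero and different from $\mu_0$. Lemma 2 thus applies far enough along the sequence, and we fix such a $\tau$.

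**Persistence.** Suppose that $H_n(p)\to H(p)$ uniformly. The relevant eigenvalue of $H'$ is simple, so the analogues of $h\cdot z_p$ are continuous in $p$ and converge uniformly. The sign change at $\bar p$ gives zeros $p_n\to\bar p$. The corresponding eigenvectors have $s=0$, and after normalization to $\varrho=1$ they converge to $z_*$. ∎

## VII Proof of Theorem 3

Fix the plants of Lemma 3, and take $\tau,a,\bar p,N,G,W_0$ from Lemma 4. None of these depends on the sample.

For a large integer $J$, put $\iota=N(T+1)/J$. Divide $[0,T+1]$ into $J$ cells, on each of which $N$ increases by $\iota$. Call a threshold $\tau_n$ *good* if exactly $J$ of the numbers $\iota s_n(x_j)$ lie in $[0,T+1]$, with one in the interior of each cell.

**A good threshold gives a trap.** For a good threshold,

$$|\iota N_n(s)-N(\iota s)|\le\iota\qquad\text{whenever }\iota s\in[0,T+1].$$

Take $W=W_0/\iota$ and $\omega=1$. After multiplication by $\iota$, the $\omega$-ball around (8) lies within $O(\iota)$ of $G(\iota\xi)$. The constant depends only on $\mu$ and the Lipschitz constant of $N$. Since $G(\overline{W_0})$ is a compact subset of $W_0$, the trapping hypothesis of Lemma 1 holds when $J$ is large. Fix such a $J$.

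**Good thresholds exist.** Consider the candidates $\tau+iC/n$ for $1\le i\le\lfloor\sqrt n\rfloor$. The goodness of each depends on the inputs in a window of length $O(1/n)$. These windows are disjoint if the constant $C$ is large. The density is continuous and positive near $\tau$, so each of the $J$ cells of each window has $P$-mass between two positive constant multiples of $1/n$.

For a Poisson process with intensity $nP$, the candidates are good independently, each with probability at least some $q>0$. Conditioned on having exactly $n$ points, this process is our sample. The conditioning event has probability at least $1/(3\sqrt n)$. The probability that the sample has no good candidate is therefore at most

$$3\sqrt n\,(1-q)^{\lfloor\sqrt n\rfloor}.$$

This is summable. By the Borel–Cantelli lemma, almost surely there are good thresholds $\tau_n\to\tau$ for all large $n$.

**Conclusion.** By the Glivenko–Cantelli theorem for integrable weights, the empirical integrals of $1,x,x^2$ over half-lines converge uniformly, almost surely. Since $P$ has no atoms, the empirical matrices $H_n(p)$ with threshold $\tau_n$ converge to $H(p)$ uniformly in $p$. Lemma 4 then provides $p_n\to\bar p$ and eigenvectors $(u_n,1,0)\to z_*$.

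Let $\theta^*$ consist of the plant with parameter $p_n$ and the controller $(a,0)$. All the hypotheses of Lemma 1 hold, so $\theta^*$ is attainable for large $n$. It extends $\theta^\circ$ by at most $2(k^\circ+3)+1$ neurons whose total output is zero. Only the controller is vanishing, and the parameters are bounded independently of $n$. ∎
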